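# Optimal adjustment in polynomial time for all linear causal graphical models with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how precisely a causal effect can be estimated, in polynomial time, from a known causal graph with hidden variables. Earlier work characterized the graphs in which one adjustment set is best for all distributions. In other graphs the best set depends on the distribution, and there can be exponentially many candidates. For linear models with independent sub-Gaussian noise, we construct a polynomial-time estimator that matches the best valid adjustment set in every graph. Outside an event of vanishing probability, its mean squared error is at most $1+o(1)$ times the least squares variance of that set. For $p$ variables this needs $n\ge p^{1+c}$ observations, for any fixed $c>0$. The guarantee is uniform over the coefficients, does not depend on the condition number, and comes with valid confidence intervals. The constant one is optimal and the sample size nearly so. In contrast, it is NP-hard to find a set within a factor $2^p$ of the best, and NP-hard to fit the model approximately, even for ancestral graphs. The estimator does neither. It solves one convex program in which every valid set is represented by a sum-of-squares certificate of bounded degree. It also matches every sufficiently strong conditional instrumental set and, asymptotically, every rational identifying formula, including those obtained from the do-calculus.

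## 1 Introduction

A causal graph usually admits many valid adjustment sets. They identify the same effect, but the variances of the resulting estimators can differ by orders of magnitude. In **earlier work** without hidden variables, Henckel et al. (2022) (HPM22) constructed a set that is best for every linear model, and Rotnitzky and Smucler (2020) proved it best for nonparametric estimators as well. With hidden variables such a set need not exist. Smucler et al. (2022) gave a sufficient condition for its existence, and Runge (2021) gave necessary and sufficient conditions covering the linear case. Kim et al. (2026) extended these to nonparametric estimators and showed that checking them is coNP-complete. None of these results says how to reach the smallest variance when the conditions fail. Runge also left open how to find optimal estimands beyond adjustment.

A second line of work uses the whole model. Guo and Perković (2022) give efficient least squares estimators without hidden variables, and Nabi et al. (2026) and Wei (2026) study efficiency in nested Markov models. For a fixed regular linear model and $n\to\infty$, the efficiency of likelihood and minimum distance methods is classical (Shapiro, 1986). That theory gives neither a polynomial-time algorithm nor a sample size that suffices for all coefficients. Assuming a well-conditioned covariance matrix would remove much of the problem: in a Gaussian model the variances of any two valid sets differ by at most the square of the condition number.

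The **main contribution** of this paper is an estimator that attains the variance of the best adjustment set in every graph, in polynomial time and at a nearly linear sample size (Theorem 2). It works although selecting a good set and fitting the model are both NP-hard (Theorem 1). We know of no earlier polynomial-time method with a uniform guarantee of this kind. **Beyond adjustment**, the same estimator is asymptotically at least as precise as every rational identifying formula (Theorem 3). Proofs are in the Appendix.

The **method** borrows several ideas. Sum-of-squares relaxations are due to Lasserre (2001) and Parrilo (2003). Hopkins and Li (2018) and Kothari et al. (2018), among others, used them to turn identifiability proofs into estimators. Trading variance against worst-case bias follows Donoho (1994). Removing bias by a higher-order expansion follows Robins et al. (2008) and Koltchinskii and Li (2023). The new step is that the validity of every adjustment set has a proof of bounded degree, with constants that depend on neither the graph nor the covariance matrix.

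### 1.1 Preliminaries and problem setting

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $p$ nodes. Bidirected edges represent hidden common causes, and two nodes may be joined by edges of both kinds. The effect variable $Y$ is a descendant of the cause variable $X$. The interior nodes of directed paths from $X$ to $Y$ form the set $\mathbf M$ of mediators. Unions are written by juxtaposition. The *proper back-door graph* $\tilde{\mathcal G}$ is $\mathcal G$ without the directed edges from $X$ into $Y\mathbf M$.

**Assumptions 1 (General setting).** We observe $n$ independent copies of $V\in\mathbb R^p$, where $\Sigma=E[VV^\top]$ is positive definite and the following hold.

1. $V=\Lambda V+\xi$, where $\Lambda_{ij}=0$ unless $j\to i$, and $E[\xi_i\xi_j]=0$ for $i\ne j$ unless $i\leftrightarrow j$.
2. $E\exp\{(z^\top V)^2/(\kappa^2z^\top\Sigma z)\}\le2$ for all $z\neq0$.
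3. An integer $L\ge1$ is given such that $|\Lambda_{ij}|\le2^L$ and the eigenvalues of $\Sigma$ lie in $[2^{-L},2^L]$.

Centered Gaussian models satisfy the second condition with a universal $\kappa$. The number $L$ enters the running time but none of the error bounds. Faithfulness is not assumed, and $\Lambda$ need not be identifiable. The target is the total effect $\tau=[(\mathrm{Id}-\Lambda)^{-1}]_{YX}$.

**Definition 1 (Valid pair).** Disjoint node sets $(\mathbf I,\mathbf Z)$ form a *valid pair* if $X\notin\mathbf Z$, no node of $\mathbf{IZ}$ is a descendant of $Y\mathbf M$, and $\mathbf Z$ m-separates $\mathbf I$ from $Y$ in $\tilde{\mathcal G}$.

For $\mathbf I=\{X\}$ this says that $\mathbf Z$ is a valid adjustment set (van der Zander et al., 2019). Pairs with $X\notin\mathbf I$ cover the conditional instrumental sets of Henckel et al. (2024).

We identify $z\in\mathbb R^p$ with the variable $z^\top V$ and write $\langle z,z'\rangle=z^\top\Sigma z'$. Norms, orthogonality and projections of vectors refer to this inner product. Let $e_i$ be the coordinate vectors, $\mathbb R^{\mathbf A}$ the vectors supported on $\mathbf A$, and $\Pi_{\mathbf A}$ the projection onto $\mathbb R^{\mathbf A}$. For a valid pair define

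$$
x=e_X-\Pi_{\mathbf Z}e_X,\qquad a=\Pi_{\mathbf{IZ}}x,\qquad b=(\mathrm{Id}-\Pi_{\mathbf Z})(e_Y-\tau e_X),\qquad \rho=\|a\|/\|x\|.
$$

If the *strength* $\rho$ is positive, put

$$
v=\frac{E[(a^\top V)^2(b^\top V)^2]}{\|a\|^4},\qquad v^\circ=\frac{\|b\|^2}{\|a\|^2}.
$$

Then $v/n$ is the asymptotic variance of two-stage least squares. For an adjustment set this estimator is ordinary least squares, $\rho=1$, and $v^\circ=\sigma^2_{Y|X\mathbf Z}/\sigma^2_{X|\mathbf Z}$ is a ratio of residual variances.

Adjustment sets satisfy $v=v^\circ$ if $V$ is Gaussian or is a margin of a linear DAG model with independent noise (HPM22, Proposition 1). In these models the **task** is to attain mean squared error $v^*/n$, where

$$
v^*=\min_{\mathbf Z\text{ valid}}\ \sigma^2_{Y|X\mathbf Z}\big/\sigma^2_{X|\mathbf Z}.
$$

## 2 Optimal adjustment without an adjustment set

### 2.1 Obstacles

One could try to select the best set from the data, or to fit the whole model and read off $\tau$. The first theorem rules out both routes and gives a lower bound on the sample size.

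**Theorem 1 (Limits of selection, fitting and sample size).**

(a) Given an ADMG and the exact covariance matrix of a Gaussian model for it, it is NP-hard to find a valid adjustment set with $v\le2^pv^*$.

(b) Given an ancestral graph and a positive definite matrix $\Sigma_0$, it is NP-hard to find model parameters whose covariance matrix lies between $\frac67\Sigma_0$ and $\frac87\Sigma_0$. This holds even if some model covariance lies between $(1-2^{-p})\Sigma_0$ and $(1+2^{-p})\Sigma_0$.

(c) If $n\le p-2$, then for every estimator $\hat\tau$ and every $C$ there is a Gaussian DAG model on $p$ nodes in which $(\hat\tau-\tau)^2>Cv^*$ with probability at least $1/2$.

The instances in (a) and (b) have $L=O(p)$. Related hardness results are those of Kim et al. (2026) on graphical optimality and of Dörfler et al. (2024) on uniqueness of parameters. As in learning theory (Pitt and Valiant, 1988), hardness of finding the best member of a class leaves open the possibility of matching its performance from outside the class.

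### 2.2 Algebraic characterization

We describe a candidate model by three matrices of indeterminates. The matrix $\Sigma'$ is symmetric, $\Lambda'$ has the zero pattern that $\mathcal G$ imposes on $\Lambda$, and $T'_{ij}=0$ unless $j$ is an ancestor of $i$ in $\tilde{\mathcal G}$. Let $\ell_i=\Lambda'_{iX}$ for $i\in Y\mathbf M$ and $\ell_i=0$ otherwise. Put

$$
U=\mathrm{Id}-\Lambda',\qquad \tilde U=U+\ell e_X^\top,\qquad \tau'=(T'\ell)_Y .
$$

The *model polynomials* are

$$
(U\Sigma'U^\top)_{ij}\ \text{ for } i\ne j \text{ not joined by } \leftrightarrow,\qquad\text{and the entries of }\ T'\tilde U-\mathrm{Id}. \tag{1}
$$

They vanish at the *true point* $\Sigma'=\Sigma$, $\Lambda'=\Lambda$, $T'=\tilde U^{-1}$. Splitting each directed path from $X$ to $Y$ after its first edge shows that $\tau'=\tau$ there. We write $g\equiv g'$ if $g-g'$ is a combination of model polynomials with polynomial multipliers.

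The following lemma is the only place where validity is used.

**Lemma 1 (Splitting).** For every valid pair there is a node set $\mathbf B\supseteq\mathbf{IZ}$ with the following property. Let $u$ be a polynomial vector of degree at most $r$ supported on $\mathbf B$, and let $c=e_Y-\tau'e_X+u$. Then some polynomial vector $q$ of degree at most $r+2$, supported on $\mathbf B$, satisfies

$$
q_j\equiv u_j\quad(j\in\mathbf B\setminus\mathbf Z),\qquad\quad q^\top\Sigma'(c-q)\equiv0. \tag{2}
$$

The multipliers have degree at most $r$ and $2r+3$, respectively. Moreover, $\Pi_{\mathbf B}b=0$.

The degrees do not grow with the graph, because the single matrix $T'$ inverts the structural equations on all ancestral sets at once.

**Definition 2 (Certificates).** Given a symmetric matrix $S$, a radius $\delta>0$ and a degree $d$, let $\mathcal C$ be the cone of polynomials

$$
\sum_i s_i^2+\sum_i z_i^\top(\delta S+\Sigma'-S)z_i+\sum_i \bar z_i^\top(\delta S-\Sigma'+S)\bar z_i+\sum_g m_g\,g .
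$$

Here the scalars $s_i$ and the vectors $z_i,\bar z_i$ are polynomial of degree at most $d$, $g$ runs over (1), and $\deg m_g\le2d$. The subcone $\mathcal C^0$ omits the last sum and uses only the indeterminates $\Sigma'$.

Members of $\mathcal C^0$ are nonnegative on the region $\mathcal B=\{\Sigma':(1-\delta)S\preceq\Sigma'\preceq(1+\delta)S\}$. Members of $\mathcal C$ are nonnegative at the true point if $\Sigma\in\mathcal B$. A certificate is a linear function of three positive semidefinite Gram matrices and the coefficients of the $m_g$.

### 2.3 Definition of the estimator

A small pilot sample locates $\Sigma$. We then search for a polynomial $f(\Sigma')$ that is certifiably close to $\tau'$ and can be estimated with small variance. Fix a rational $\eta\in(0,1/2]$ and put

$$
\varepsilon=\frac1{\lfloor n^{\eta/6}\rfloor},\qquad \delta=\frac1\varepsilon\sqrt{\frac pn},\qquad k=\lceil2/\eta\rceil,\qquad d=2k+6+\Big\lfloor\frac{\log n}{\log p}\Big\rfloor,\qquad R=2^{2pL}.
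$$

For a polynomial with coefficients $g_\alpha$, let $|g|_R=\sum_\alpha|g_\alpha|R^{|\alpha|}$. This bounds $|g|$ wherever all indeterminates lie in $[-R,R]$.

**Definition 3 (Certified adjustment estimator).**

*Step 1.* Split $m=k\lfloor(1-\varepsilon)n/k\rfloor$ observations into $k$ equal blocks, with second moment matrices $S_1,\dots,S_k$ and average $\bar S$. The other observations form the *pilot*, with second moment matrix $S$. Write $\widehat{\mathrm{Var}}$ for the variance under the empirical distribution of the pilot.

*Step 2.* The decision variables are a number $f_0$, matrices $W_\pm\succeq0$, a polynomial $h(\Sigma')$ of degree at most $k$, and certificates $\sigma_\pm\in\mathcal C$ and $\sigma^0_\pm\in\mathcal C^0$. The matrices $W_\pm$ and all Gram matrices have eigenvalues at most $2^{nL}$. The remaining coefficients lie in $[-2^{nL},2^{nL}]$. Write

$$
W=W_+-W_-,\qquad \nu=\operatorname{tr}S(W_++W_-),\qquad f=f_0+\operatorname{tr}(W\Sigma')+h,
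$$

$$
\beta=\max_\pm|\sigma_\pm\pm(\tau'-f)|_R,\qquad \mu=\max_\pm|\sigma^0_\pm\pm h|_R .
$$

Find a feasible point that minimizes, up to an additive error $2^{-nL}$,

$$
J=\underbrace{\big(\widehat{\mathrm{Var}}(V^\top WV)+\varepsilon\nu^2\big)^{1/2}}_{J_1}+\underbrace{\varepsilon^{-1}\big(\sqrt n\,\beta+\mu/\delta\big)}_{J_2}. \tag{3}
$$

*Step 3.* Expand $h(S+\Delta)=\sum_{j=0}^kH_j(\Delta,\dots,\Delta)$ with symmetric $j$-linear forms $H_j$. Return

$$
\hat\tau=f_0+\operatorname{tr}(W\bar S)+\sum_{j=0}^kH_j(S_1-S,\dots,S_j-S),\qquad \hat s=J/\sqrt m .
$$

Given the pilot, $\hat\tau$ is unbiased for $f(\Sigma)$. The number $\beta$ bounds the bias, and $\mu$ controls the variance contributed by $h$.

### 2.4 Optimality

From here on, $C$ and $n_0$ denote constants that depend only on $\eta$ and $\kappa$. For symmetric matrices, $\|A\|_{\rm op}$ is the spectral norm of $\Sigma^{-1/2}A\Sigma^{-1/2}$. Its dual $\|W\|_*$ is the nuclear norm of $\Sigma^{1/2}W\Sigma^{1/2}$.

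Program (3) mentions no adjustment set. Nevertheless, it competes with all of them.

**Lemma 2 (Valid pairs give feasible points).** Given Assumptions 1, let $n\ge n_0$ and $\|S-\Sigma\|_{\rm op}\le\delta/2$. For every valid pair with $\vartheta:=\delta/\rho\le\varepsilon^2$, program (3) has a feasible point with

$$
W=\frac{ab^\top+ba^\top}{2\|a\|^2},\qquad \nu\le2\sqrt{v^\circ},\qquad \beta\le C\delta\vartheta^k\sqrt{v^\circ},\qquad \mu\le C\delta\vartheta\sqrt{v^\circ}.
$$

This leads to the main result.

**Theorem 2 (Optimal adjustment in every graph).** For fixed $\eta$, the estimator is computable in time polynomial in $n$, $L$ and the input length. Given Assumptions 1, let $n\ge n_0$ and $p\le n^{1-\eta}$. With probability at least $1-C/\sqrt n$, the pilot is such that:

(I) $E[(\hat\tau-\tau)^2\mid\text{pilot}]\le\hat s^2$.

(II) $P(|\hat\tau-\tau|>t\hat s\mid\text{pilot})\le2\Phi(-t)+C\sqrt\varepsilon$ for all $t\ge0$, where $\Phi$ is the standard normal distribution function.

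(III) $n\hat s^2\le v+C\varepsilon v^\circ$ for every valid adjustment set, and more generally for every valid pair with $n\rho^2\ge p\,n^\eta$.

In particular, for Gaussian models and for linear models with independent noise,

$$
E[(\hat\tau-\tau)^2\mid\text{pilot}]\le\big(1+Cn^{-\eta/6}\big)\,\frac{v^*}{n}.
$$

By (II) and (III), the interval $\hat\tau\pm1.96\,\hat s$ has uniform asymptotic coverage of at least 95%. To first order it is no longer than the interval of an oracle that knows the best set. The leading constant cannot be lowered, since $v^*$ is the Cramér–Rao bound in an ordinary Gaussian regression. By Theorem 1(c), the exponent in the sample size requirement is optimal up to the arbitrarily small $\eta$.

We now go beyond adjustment and instruments. A *rational estimand* is a ratio $\varphi=N/Q$ of polynomials such that $Q(\Sigma)\tau=N(\Sigma)$ in every linear model for $\mathcal G$. If $Q(\Sigma)\ne0$, its plug-in estimator has asymptotic variance $v_\varphi/n$, where $v_\varphi=\mathrm{Var}(V^\top\nabla\varphi(\Sigma)V)$.

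This class is closed under affine combinations. It contains the front-door formula and every other identifying formula of the do-calculus, evaluated at a Gaussian law, because marginalizing, conditioning and multiplying Gaussian kernels are rational operations on their parameters.

**Theorem 3 (Optimality among all formulas).** Fix a graph and a distribution satisfying Assumptions 1. For every rational estimand with $Q(\Sigma)\neq0$ and every $\gamma>0$,

$$
P(n\hat s^2\le v_\varphi+\gamma)\to1\qquad(n\to\infty).
$$

Parts (I) and (II) of Theorem 2 do not require a valid pair to exist, so they apply here too.

**Example.** Runge's Example E has the edges $Z_1\to X\to Y$ and $Z_1\to Z_2\leftrightarrow Y$, and no graphically optimal set. Take independent standard normal $Z_1,\zeta_1,\zeta_2,\zeta_3$ and let

$$
X=Z_1+\zeta_1,\qquad Z_2=Z_1+\zeta_2,\qquad Y=X+\zeta_2+\zeta_3 .
$$

The valid sets $\emptyset$, $Z_1$ and $Z_1Z_2$ have influence functions $X(\zeta_2+\zeta_3)/2$, $\zeta_1(\zeta_2+\zeta_3)$ and $\zeta_1\zeta_3$, with variances $1$, $2$ and $1$. Their combination with weights $\frac23,-\frac13,\frac23$ has variance $\frac23$. By Theorem 3, the estimator asymptotically beats every adjustment set in this model.

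## 3 Discussion and Conclusions

The **theoretical contribution** is that, in linear models, hidden variables do not obstruct optimal adjustment. A uniformly best set may not exist, and the best set for the data at hand may be intractable to find. Its precision is nevertheless attainable in polynomial time in every graph.

The results have **limitations**. The graph must be correct and the model linear. The error bound excludes an event of small probability. Theorem 3 is pointwise, and the sample size it needs may be very large. Program (3) has polynomial size but is far too large for routine use as stated, and no numerical experiments are reported.

**Further research** could seek a smaller program with the same guarantee, remove the factor $n^\eta$ from the sample size, and extend the uniform bound to formulas that use mediators.

---

## Appendix A Preliminaries

Every node is its own ancestor and descendant. A *district* is a connected component of the bidirected part of a graph. An ADMG is *ancestral* if no bidirected edge joins a node to one of its ancestors. We use two published results.

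**Augmentation criterion** (Richardson, 2003). Restrict an ADMG to the ancestors of $Y\mathbf{IZ}$. Join two nodes whenever both lie in $\mathbf D\cup pa(\mathbf D)$ for some district $\mathbf D$ of the restriction. Then $\mathbf Z$ m-separates $\mathbf I$ from $Y$ if and only if it separates them in this undirected *augmented graph*.

**Covariance concentration** (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $\hat\Sigma$ be the second moment matrix of $n'$ observations, and let $\alpha=C\sqrt{p/n'}+t/\sqrt{n'}$. Then $\|\hat\Sigma-\Sigma\|_{\rm op}\le\max(\alpha,\alpha^2)$ with probability at least $1-2e^{-t^2/C}$. Hence $E\|\hat\Sigma-\Sigma\|_{\rm op}^2\le Cp/n'$ for $n'\ge p$.

We also use the Berry–Esseen theorem and the symmetrization, contraction, bounded differences and Efron–Stein inequalities (for the latter four, see Boucheron et al., 2013). Finally, diagonalizing $\Sigma^{1/2}W\Sigma^{1/2}$ and applying Minkowski's inequality gives

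$$
E(V^\top WV)^4\le C\|W\|_*^4. \tag{4}
$$

## Appendix B Further results and proofs

### B.1 Proof of Theorem 1

All variables called $A_i$, $g$ or $\zeta$ below are independent standard normal.

**(a)** Take a 3-CNF formula with $r$ clauses, each on three distinct variables. For each literal occurrence $i$, lying in clause $c(i)$, create nodes $D_i$ and $N_i$. The edges are $X\to Y$ and $X\leftrightarrow D_i\to N_i\leftrightarrow Y$, together with $N_i\leftrightarrow N_j$ within each clause and $D_i\leftrightarrow N_j$ for complementary occurrences $i,j$. Let $X$ and the $D_i$ be further independent standard normals. With $s=2^{-p}$, let

$$
N_i=D_i+g_{c(i)}+s\zeta_i,\qquad Y=X+\textstyle\sum_cg_c+s\zeta_Y .
$$

Suppose the formula is satisfiable. Choose one true occurrence per clause, and let $\mathbf Z$ consist of the corresponding $D_i$ and $N_i$. The set $XY\mathbf Z$ contains its ancestors. Its two districts consist of $X$ with the chosen $D_i$, and $Y$ with the chosen $N_i$. By the augmentation criterion in $\tilde{\mathcal G}$, $\mathbf Z$ is valid. Therefore $v^*\le(r+1)s^2<2^{-p}$.

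No valid set contains $N_i$ and $N_j$ for complementary $i,j$, since this would open $X\leftrightarrow D_i\leftrightarrow N_j\leftrightarrow Y$. If the formula is unsatisfiable, every valid set therefore misses all $N_i$ of some clause $c$. Then $g_c$ is independent of $X\mathbf Z$, and $v\ge1$. So a set with $v\le2^pv^*$ has $v<1$ exactly when the formula is satisfiable.

**(b)** Satisfiability remains NP-hard when clauses have two or three distinct variables and any two clauses share at most one variable. To see this, give each occurrence a fresh variable and link the copies by a cycle of implications of length at least three. Say that two clauses *clash* if they contain complementary literals.

If variable $i$ occupies position $j$ of clause $c$, put $A_{cj}=A_i+\zeta_{cj}$. Let $\Sigma_0$ be the covariance matrix of the nodes

$$
P_{cj}=A_{cj}-A_{c1}\quad(j\ge2),\qquad G_c=4^pg_c,\qquad F_c=G_c+A_{c1}.
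$$

It is positive definite. The directed edges are $P_{cj}\to F_c$. Every other pair of nodes gets a bidirected edge, except the pairs in $\{F_c,G_c\}\times\{F_{c'},G_{c'}\}$ for clashing $c,c'$. This graph is ancestral.

Suppose the formula is satisfiable, and choose a true position $j(c)$ in each clause. Redefine $G_c=4^pg_c-A_{cj(c)}$, keeping $F_c=G_c+A_{c1}$. With $P_{c1}=0$ we get $F_c=-P_{cj(c)}+4^pg_c$. So the error of $F_c$ is $4^pg_c$, which is independent of its parents. Clashing clauses choose different variables, so their errors are uncorrelated. The new distribution is therefore a model for the graph. The redefinition changes the standard deviation of any linear form by a relative amount of at most $\sqrt{2p}\,4^{-p}$, which gives the promised closeness.

Conversely, take any model with covariance between $\frac67\Sigma_0$ and $\frac87\Sigma_0$. As a linear form in the nodes, its error difference $\xi_{F_c}-\xi_{G_c}$ equals $\sum_j\alpha_{cj}A_{cj}$ with $\sum_j\alpha_{cj}=1$. For clashing clauses these forms are uncorrelated in the model. Their absolute correlation under $\Sigma_0$ is thus at most $1/7$.

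In each clause select a position that maximizes $|\alpha_{cj}|$. If two selected literals were complementary, that correlation would be at least $1/6$: each form has variance $2\sum_j\alpha_{cj}^2\le6\max_j\alpha_{cj}^2$, and only one variable is shared. The selected literals hence give a satisfying assignment.

**(c)** Let $Y$ have $p-1$ independent standard normal parents, including $X$, and Gaussian noise of variance $s^2$. Then $v^*=s^2$. Give the coefficients a standard normal prior, and reveal the design, the noiseless responses and the noise. Since $n<p-1$, the posterior of $\tau$ is normal with an almost surely positive variance that does not depend on $s$. Hence $P((\hat\tau-\tau)^2\le Cs^2)\to0$ as $s\to0$, uniformly over estimators. For small $s$, some coefficient vector makes this probability at most $1/2$. ∎

### B.2 Proof of Lemma 1

All graph notions refer to $\tilde{\mathcal G}$. Let $\mathbf A$ be the ancestors of $Y\mathbf{IZ}$. Let $\mathbf K$ be the component of $Y$ in the augmented graph after deleting $\mathbf Z$, and put $\mathbf B=\mathbf A\setminus\mathbf K$. The augmentation criterion gives $\mathbf{IZ}\subseteq\mathbf B$.

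Each mediator reaches $Y$ along a directed path inside $Y\mathbf M$, which avoids $\mathbf Z$. Hence $Y\mathbf M\subseteq\mathbf K$. A descendant of $Y\mathbf M$ in $\mathbf A$ cannot be an ancestor of $\mathbf{IZ}$. It is therefore an ancestor of $Y$ and belongs to $Y\mathbf M$. So $\mathbf B$ contains no descendant of $Y\mathbf M$, and the zero pattern of $T'$ gives $(T'\ell)_j=0$ for $j\in\mathbf B$.

Let $\mathbf A_1$ be the union of the districts $\mathbf D$ of $\mathbf A$ for which $\mathbf D\cup pa(\mathbf D)$ meets $\mathbf K$, and let $\mathbf A_0=\mathbf A\setminus\mathbf A_1$. Each set $\mathbf D\cup pa(\mathbf D)$ is a clique of the augmented graph. Consequently:

- the rows of $\tilde U$ indexed by $\mathbf A_1$ are supported on $\mathbf{KZ}$;
- the rows of $\tilde U$ indexed by $\mathbf A_0$ are supported on $\mathbf B$, and they equal those of $U$ because $Y\mathbf M\subseteq\mathbf A_1$;
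- no bidirected edge joins $\mathbf A_0$ to $\mathbf A_1$.

The vector $\pi=T'^\top(e_Y+u)$ is supported on $\mathbf A$. Split it as $\pi_0+\pi_1$ along $\mathbf A_0$ and $\mathbf A_1$, and define

$$
q=\tilde U^\top\pi_0=U^\top\pi_0 .
$$

This vector is supported on $\mathbf B$ and has degree at most $r+2$. By (1),

$$
q+\tilde U^\top\pi_1=(T'\tilde U)^\top(e_Y+u)\equiv e_Y+u .
$$

The coordinates in $\mathbf B\setminus\mathbf Z$ give the first part of (2). Next, $\ell^\top\pi_1=\ell^\top\pi=\tau'$, so $U^\top\pi_1=\tilde U^\top\pi_1-\tau'e_X\equiv c-q$. Therefore

$$
q^\top\Sigma'(c-q)\equiv\pi_0^\top(U\Sigma'U^\top)\pi_1\equiv0 .
$$

The multiplier degrees can be read off these two displays.

For the last claim, take $u=-\Pi_{\mathbf B}(e_Y-\tau e_X)$ and evaluate (2) at the true point. There $c\perp\mathbb R^{\mathbf B}$, so $\|q\|^2=\langle q,c\rangle=0$. Hence $u$ is supported on $\mathbf Z$, which implies $c=b$. ∎

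### B.3 Further lemmas

The tuning parameters satisfy $n^{-1/12}\le n^{-\eta/6}\le\varepsilon\le2n^{-\eta/6}$. If $p\le n^{1-\eta}$, then $n^{-1/2}\le\delta\le\varepsilon^2$. The pilot has size $n_1\ge\varepsilon n$.

**Lemma B.1 (Pilot event).** Under the conditions of Theorem 2, with probability at least $1-C/\sqrt n$, we have $\|S-\Sigma\|_{\rm op}\le\delta/2$ and

$$
\mathrm{Var}(V^\top WV)\le\widehat{\mathrm{Var}}(V^\top WV)+\tfrac\varepsilon4\|W\|_*^2\quad\text{for all symmetric }W. \tag{5}
$$

*Proof.* Since $p/n_1\le\varepsilon\delta^2$, covariance concentration with $t=\delta\sqrt{n_1}/4$ gives the first claim, with failure probability at most $2e^{-1/(C\varepsilon)}$.

For $\|W\|_*\le1$ put $Q_W=V^\top WV-\operatorname{tr}W\Sigma$. Let $\psi(t)=\min(t^2,M^2)$ with $M=\varepsilon^{-2/3}$. By (4), $EQ_W^2\le E\psi(Q_W)+C/M^2$. Write $\hat E$ for the pilot average. Since $\psi$ is $2M$-Lipschitz, symmetrization and contraction give

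$$
E\sup_{\|W\|_*\le1}(E-\hat E)\psi(Q_W)\le CM\,E\|S-\Sigma\|_{\rm op}\le CM\delta\le C\varepsilon^{4/3}.
$$

By bounded differences, the supremum exceeds its mean by more than $\varepsilon^{4/3}$ with probability at most $\exp(-2n_1\varepsilon^{16/3})\le\exp(-n^{1/3})$. On the first event, $\hat EQ_W^2\le\widehat{\mathrm{Var}}(V^\top WV)+\delta^2$. Together these bounds give (5) with $C\varepsilon^{4/3}$ in place of $\varepsilon/4$, which suffices for $n\ge n_0$. ∎

Write $g\le_{\mathcal C}g'$ if $g'-g\in\mathcal C$. Such inequalities can be added, chained and multiplied by positive numbers. Put $D=\Sigma^{-1}(\Sigma'-\Sigma)$. This polynomial matrix is self-adjoint for $\langle\cdot,\cdot\rangle$, and $z^\top\Sigma'z'=\langle z,(\mathrm{Id}+D)z'\rangle$.

**Lemma B.2 (Rules for certificates).** Let $\|S-\Sigma\|_{\rm op}\le\delta/2$ and $\delta\le1$. The following hold for polynomial scalars and vectors of degree less than $d$.

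(R1) An inequality between quadratic forms that holds for all real vectors holds in the sense of $\le_{\mathcal C}$ for polynomial vectors.

(R2) $\|Dz\|^2\le_{\mathcal C}4\delta^2\|z\|^2$.

(R3) If $z\equiv z'$ with multipliers of degree at most $d$, then $\|z\|^2\le_{\mathcal C}\|z'\|^2$.

(R4) If $g^2\le_{\mathcal C}\lambda^2$ for a number $\lambda>0$, then $\lambda\mp g\in\mathcal C$.

For polynomials in $\Sigma'$ alone, (R1), (R2) and (R4) also hold for $\mathcal C^0$.

*Proof.* A nonnegative quadratic form is a sum of squares, which is (R1).

For (R2), put $\gamma=2\delta$. We have $\delta S\pm(\Sigma-S)\preceq\gamma\Sigma$. Hence $\langle z,(\gamma\pm D)z\rangle$ equals $z^\top(\delta S\pm(\Sigma'-S))z$ plus a sum of squares, and lies in $\mathcal C$. Apply this to $z_\pm=(\gamma\mp D)z$ in the identity

$$
2\gamma\big(\gamma^2\|z\|^2-\|Dz\|^2\big)=\langle z_+,(\gamma+D)z_+\rangle+\langle z_-,(\gamma-D)z_-\rangle .
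$$

Rule (R3) follows from $\|z'\|^2-\|z\|^2=\langle z'-z,z'+z\rangle$. Rule (R4) follows from $2\lambda(\lambda\mp g)=(\lambda\mp g)^2+\lambda^2-g^2$. ∎

### B.4 Proof of Lemma 2

We only need a feasible point to exist, so it may depend on the unknown $\Sigma$ and $\tau$. Take $\mathbf B$ from Lemma 1 and write $\Pi=\Pi_{\mathbf B}$. All vectors below have degree at most $2k+4<d$, and congruences between vectors have multipliers of degree at most $k+3$. We use (R1) without mention.

**Step 1: an approximate residual.** Put $t=\tau'-\tau$ and $y=b-tx$. Then $y$ equals $e_Y-\tau'e_X$ plus a vector supported on $\mathbf Z$. Define

$$
c=\sum_{j=0}^k(-\Pi D)^j(\mathrm{Id}-\Pi)y .
$$

The difference $c-y$ is supported on $\mathbf B$, so $c$ has the form required by Lemma 1. Telescoping gives $\Pi(\mathrm{Id}+D)c=-(-\Pi D)^{k+1}(\mathrm{Id}-\Pi)y$. By (R2),

$$
\|\Pi(\mathrm{Id}+D)c\|^2\le_{\mathcal C}C\delta^{2k+2}\|y\|^2. \tag{6}
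$$

**Step 2: restriction to the adjustment set.** Let $q$ be given by Lemma 1. Since $\Pi q=q$, the second part of (2) yields

$$
\|q\|^2\equiv\langle q,\ \Pi(\mathrm{Id}+D)c-Dq\rangle\ \le_{\mathcal C}\ \tfrac12\|q\|^2+\|\Pi(\mathrm{Id}+D)c\|^2+4\delta^2\|q\|^2 .
$$

The congruence has multipliers of degree at most $2k+7\le2d$. For $4\delta^2\le1/4$ we obtain $\|q\|^2\le_{\mathcal C}4\|\Pi(\mathrm{Id}+D)c\|^2$. With (6) and (R2),

$$
\|\Pi(\mathrm{Id}+D)(c-q)\|^2\le_{\mathcal C}C\delta^{2k+2}\|y\|^2. \tag{7}
$$

Let $w=-tx+(c-y-q)_{\mathbf Z}$, where the subscript keeps only the coordinates in $\mathbf Z$. The first part of (2) gives $c-q\equiv b+w$. The vector $w$ is supported on $X\mathbf Z$. Since $x\perp\mathbb R^{\mathbf Z}$,

$$
t=-\frac{\langle x,w\rangle}{\|x\|^2},\qquad\text{and hence}\qquad\|y\|^2\le_{\mathcal C}2\|b\|^2+2\|w\|^2. \tag{8}
$$

**Step 3: the normal equations.** Define the constant linear map

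$$
\Gamma z=\Pi_{\mathbf Z}z+\frac{\langle a,z\rangle}{\|a\|^2}\,x .
$$

We have $a\perp\mathbb R^{\mathbf Z}$ and $\langle a,x\rangle=\|a\|^2$. So $\Gamma$ is the identity on $\mathbb R^{X\mathbf Z}$ and has norm at most $1/\rho$. Also $\Gamma\Pi=\Gamma$, because $\mathbf{IZ}\subseteq\mathbf B$. Thus $\Gamma b=0$ by Lemma 1.

Put $\Psi=-\Gamma D$, so that $\|\Psi z\|^2\le_{\mathcal C}4\vartheta^2\|z\|^2$. Define

$$
\omega=w-\Psi(b+w)=\Gamma(\mathrm{Id}+D)(b+w)\equiv\Gamma\Pi(\mathrm{Id}+D)(c-q).
$$

By (R3), (7), (8) and $\rho\le1$,

$$
\|\omega\|^2\le_{\mathcal C}C\vartheta^{2k+2}\big(\|b\|^2+\|w\|^2\big).
$$

From $w=\omega+\Psi(b+w)$ we get $\|w\|^2\le_{\mathcal C}C\vartheta^2(\|b\|^2+\|w\|^2)$. For $n\ge n_0$ we have $C\vartheta^2\le1/2$. Therefore

$$
\|w\|^2\le_{\mathcal C}C\vartheta^2\|b\|^2,\qquad\|\omega\|^2\le_{\mathcal C}C\vartheta^{2k+2}\|b\|^2 .
$$

Iterating the identity for $w$ gives $w-\sum_{j=1}^k\Psi^jb=\sum_{j=0}^{k-1}\Psi^j\omega+\Psi^kw$, and so

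$$
\Big\|w-\sum_{j=1}^k\Psi^jb\Big\|^2\le_{\mathcal C}C\vartheta^{2k+2}\|b\|^2. \tag{9}
$$

**Step 4: the feasible point.** Set

$$
f=\tau-\sum_{j=1}^k\frac{\langle x,\Psi^jb\rangle}{\|x\|^2}.
$$

The term $j=1$ contributes $a^\top(\Sigma'-\Sigma)b/\|a\|^2=\operatorname{tr}(W\Sigma')$, with $W$ as in the statement, because $\langle a,b\rangle=0$. Let $f_0=\tau$, and let $h$ be the contribution of the terms $j\ge2$. Note that $\|b\|^2/\|x\|^2=\rho^2v^\circ$. By (8), (9) and the bound on $\Psi$,

$$
(\tau'-f)^2\le_{\mathcal C}C\delta^2\vartheta^{2k}v^\circ,\qquad h^2\le_{\mathcal C^0}C\delta^2\vartheta^2v^\circ .
$$

Rule (R4) gives certificates for which $\sigma_\pm\pm(\tau'-f)$ and $\sigma_\pm^0\pm h$ are constants, namely the square roots of the two right-hand sides. This proves the bounds on $\beta$ and $\mu$.

With $\hat a=a/\|a\|$ and $\hat b=b/\|b\|$, take $W_\pm=\frac14\sqrt{v^\circ}\,(\hat a\pm\hat b)(\hat a\pm\hat b)^\top$. Then $\|W\|_*\le\operatorname{tr}\Sigma(W_++W_-)=\sqrt{v^\circ}$ and $\nu\le2\sqrt{v^\circ}$.

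It remains to check the size constraints. We have $\rho\ge\delta\ge n^{-1/2}$, $\|x\|^2\ge2^{-L}$ and $\|b\|^2\ge2^{-L}$. Also $\tau=\langle a,e_Y\rangle/\|a\|^2$, since $\langle a,b\rangle=0$. Hence every constant used above, including the reciprocals needed in (R2) and (R4), is at most $(n2^L)^C$ in absolute value. The derivation uses a bounded number of matrix operations on polynomials of bounded degree in at most $3p^2$ indeterminates, and $p\le n$. All coefficients and Gram eigenvalues are thus at most $(n2^L)^C$, which is at most $2^{nL}$ for $n\ge n_0$. ∎

### B.5 Proof of Theorem 2

The running time is treated in Appendix C. Condition on a pilot satisfying Lemma B.1.

**Bias.** We have $\Sigma\in\mathcal B$, and all entries of matrices in $\mathcal B$ are bounded by $R$. The same bound holds at the true point, since summing over directed paths gives $|T'_{ij}|\le(1+2^L)^p\le R$. Evaluating the certificates returned by the program yields

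$$
|f(\Sigma)-\tau|\le\beta,\qquad\sup_{\mathcal B}|h|\le\mu .
$$

**Higher-order terms.** The region $\mathcal B$ contains every $S+\Delta$ with $\|\Delta\|_{\rm op}\le\delta/2$. A univariate polynomial of degree at most $k$ that is bounded by $\mu$ on $[-1,1]$ has coefficients bounded by $C\mu$. Applying this along lines through $S$, and then polarizing, gives

$$
|H_j(\Delta_1,\dots,\Delta_j)|\le C\mu\,\delta^{-j}\prod_i\|\Delta_i\|_{\rm op}.
$$

Fix all blocks except the $i$-th, where $i\le j$. Then $H_j(S_1-S,\dots,S_j-S)=\operatorname{tr}G(S_i-S)$ for a matrix $G$ with

$$
\|G\|_*\le C\mu\,\delta^{-j}\prod_{l\le j,\ l\ne i}\|S_l-S\|_{\rm op}.
$$

By (4), the conditional variance is at most $C\|G\|_*^2/n$. The blocks are independent, and $E\|S_l-S\|_{\rm op}^2\le C\delta^2$. The Efron–Stein inequality therefore bounds the variance of each $H_j$ term by $C\mu^2/(\delta^2n)$. Consequently

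$$
\hat\tau-\tau=\operatorname{tr}W(\bar S-\Sigma)+r_n,\qquad (Er_n^2)^{1/2}\le\beta+\frac{C\mu}{\delta\sqrt n}\le\frac{C\varepsilon J_2}{\sqrt n}. \tag{10}
$$

**Part (I).** We have $\|W\|_*\le\operatorname{tr}\Sigma(W_++W_-)\le2\nu$. By (5), $\mathrm{Var}(V^\top WV)\le J_1^2$. So the root mean squared error is at most $(J_1+C\varepsilon J_2)/\sqrt m$, which is at most $\hat s$ for $n\ge n_0$.

**Part (II).** We may assume $J>0$ and $t\ge2\sqrt\varepsilon$, as the claim is otherwise trivial. By (10), $|r_n|\le\sqrt\varepsilon\,\hat s$ except with probability $C\varepsilon$. The variable $\operatorname{tr}W(\bar S-\Sigma)/\hat s$ is a centered sum of independent, identically distributed terms, with standard deviation $\lambda\le1$.

If $\lambda\le\varepsilon$, Chebyshev's inequality finishes the proof. Otherwise use (4) and $\|W\|_*\le2J/\sqrt\varepsilon$. They bound the Berry–Esseen error by $C\varepsilon^{-9/2}/\sqrt n\le C\varepsilon$. The probability in (II) is then at most $2\Phi(-t+\sqrt\varepsilon)+C\varepsilon\le2\Phi(-t)+C\sqrt\varepsilon$.

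**Part (III).** Fix a valid pair with $n\rho^2\ge pn^\eta$. Then $\vartheta^2\le n^{-\eta}/\varepsilon^2\le\varepsilon^4$, so Lemma 2 applies. Its matrix $W$ satisfies $E(V^\top WV)^2=v$ and $\|W\|_*^2\le v^\circ$, and (4) gives $v\le Cv^\circ$.

By (4) and Chebyshev's inequality, $\widehat{\mathrm{Var}}(V^\top WV)\le v+\varepsilon v^\circ$, except on a further pilot event of probability at most $C/(\varepsilon^3n)\le C/\sqrt n$. The choice of $k$ gives $\sqrt n\,\vartheta^k\le\sqrt n\,\varepsilon^{2k}\le4^k$. At this feasible point, therefore,

$$
J_1^2\le v+5\varepsilon v^\circ,\qquad J_2\le C\varepsilon^{-1}(\delta+\vartheta)\sqrt{v^\circ}\le C\varepsilon\sqrt{v^\circ}.
$$

The optimization error $2^{-nL}$ is at most $\varepsilon\sqrt{v^\circ}$, since $v^\circ\ge2^{-2L}$. As $n/m\le1+C\varepsilon$, we obtain $n\hat s^2\le v+C\varepsilon v^\circ$.

It suffices to apply this argument to the pair that minimizes the right-hand side. That pair does not depend on the data, so no union bound is needed. ∎

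### B.6 Proof of Theorem 3

In this proof constants may also depend on the graph, the distribution and $\varphi$. Since $d\to\infty$, any fixed degree is eventually allowed. We work on the event of Lemma B.1.

We first show that $Q(\Sigma')\tau'\equiv N(\Sigma')$. By acyclicity, $U^{-1}$ and $\tilde U^{-1}$ are polynomial in $\Lambda'$. Let $\Omega'$ be $U\Sigma'U^\top$ with the entries listed in (1) replaced by zero. Then $T'\equiv\tilde U^{-1}$ and $\Sigma'\equiv U^{-1}\Omega'U^{-\top}$. These substitutions turn $Q\tau'-N$ into a polynomial in $\Lambda'$ and the free entries of $\Omega'$. It vanishes whenever $\Omega'$ is positive definite, because $\varphi$ is a rational estimand. Hence it is the zero polynomial.

Normalize $Q(\Sigma)=1$, and put $t=\tau'-\tau$, $N_1=N-\tau Q$ and $W=\nabla\varphi(\Sigma)$. Then $N_1(\Sigma)=0$, $\nabla N_1(\Sigma)=W$, and

$$
t\equiv N_1-(Q-1)t. \tag{11}
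$$

By (R1) and (R2), $(\Sigma'-\Sigma)_{ij}^2z^2\le_{\mathcal C}C\delta^2z^2$ for every scalar polynomial $z$ of fixed degree. By iteration, $g^2z^2\le_{\mathcal C}C\delta^{2r}z^2$ whenever the fixed polynomial $g(\Sigma')$ vanishes to order $r$ at $\Sigma$.

Thus (11) gives $t^2\le_{\mathcal C}C\delta^2(1+t^2)$, and so $t^2\le_{\mathcal C}C\delta^2$ for large $n$. The polynomial $N_1-\operatorname{tr}W(\Sigma'-\Sigma)$ vanishes to order two at $\Sigma$. A second use of (11) gives

$$
\big(t-\operatorname{tr}W(\Sigma'-\Sigma)\big)^2\le_{\mathcal C}C\delta^4 .
$$

By (R4), the choice $f=\tau+\operatorname{tr}W(\Sigma'-\Sigma)$ and $h=0$ has $\beta\le C\delta^2$, $\mu=0$ and $\nu\le C$. Its coefficients grow at most polynomially in $n$, so it is eventually feasible. At this point $J_2\le C\varepsilon^{-3}n^{-1/2}\to0$, and $J_1^2\to v_\varphi$ in probability. Since $n/m\to1$ and the optimization error tends to zero, the claim follows. ∎

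## Appendix C Algorithm and running time

Sum-of-squares programs need not be solvable in polynomial time when their certificates have huge coefficients (O'Donnell, 2017). Program (3) avoids this in two ways. Its coefficients are explicitly bounded. It also has no equality constraints, because any defect in a polynomial identity is charged to $\beta$ or $\mu$.

There are at most $3p^2$ indeterminates, and all polynomials have degree at most $2d+3$. The program therefore has $p^{O(d)}=p^{O(1/\eta)}n^{O(1)}$ variables. Its domain is a product of intervals and matrix intervals $\{0\preceq G\preceq2^{nL}\mathrm{Id}\}$. This is a convex body with an explicit center, explicit inner and outer radii, and a polynomial-time membership test.

The objective is built from norms of affine maps by sums and maxima, so it is convex. The logarithm of its Lipschitz constant is polynomially bounded, and it can be evaluated to any number of digits in polynomial time. The ellipsoid method (Grötschel et al., 1988, Chapter 4) then finds a nearly feasible, nearly optimal point in time polynomial in the dimension and the required number of digits. An exponentially small step towards the center makes this point feasible while keeping the total error below $2^{-nL}$. Step 3 evaluates multilinear forms with $p^{O(k)}$ coefficients. This proves the running time claim of Theorem 2. ∎

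## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22.

Dörfler, J., van der Zander, B., Bläser, M., and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guo, F. R. and Perković, E. (2022). Efficient least squares for estimating total effects under linearity and causal sufficiency. *Journal of Machine Learning Research*, 23.

Henckel, L., Buttenschoen, M., and Maathuis, M. H. (2024). Graphical tools for selecting conditional instrumental sets. *Biometrika*, 111.

Henckel, L., Perković, E., and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society B*, 84.

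Hopkins, S. B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.

Kim, J., Youn, Y. D., Yoo, S., Cho, S., and Lee, S. (2026). Uniformly optimal nonparametric adjustment: A complete graphical characterization. arXiv:2612.33308.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Kothari, P. K., Steinhardt, J., and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.

Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11.

Nabi, R., Guo, A., and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

O'Donnell, R. (2017). SOS is not obviously automatizable, even approximately. *ITCS*.

Parrilo, P. A. (2003). Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*, 96.

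Pitt, L. and Valiant, L. G. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21.

Runge, J. (2021). Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *NeurIPS*. arXiv:2102.10324.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *Journal of the American Statistical Association*, 81.

Smucler, E., Sapienza, F., and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika*, 109.

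van der Zander, B., Liśkiewicz, M., and Textor, J. (2019). Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.
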